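# Online Learning for Global Costs in Queues: No Regret for Every Job

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online load balancing when jobs arrive over time and the machines work off their queues. Arrival times are arbitrary, and each job has an arbitrary size in $[\delta,1]$ on each of $k$ machines. The dispatcher places a job before seeing it and then learns only its size on the chosen machine. We give a randomized algorithm under which *every job* waits, in expectation, at most $\mathrm{OPT}+O_{k,\delta}(\log(2+\mathrm{OPT}))$, where $\mathrm{OPT}$ is its expected wait under the static allocation that is best for that job. The bound does not depend on the number of jobs, and it requires neither spare capacity nor faster machines. It extends to all nondecreasing convex functions of the wait. Hence one algorithm competes with the best static allocation for all weighted $L_p$ norms of waiting time at once. Its makespan is also within an additive constant of that of every static random assignment. Finally, we show that the logarithmic term is necessary, already for two machines.

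## 1 Introduction

Even-Dar, Kleinberg, Mannor and Mansour [6] introduced global cost functions to take regret minimization beyond stateless problems with additive costs. Their guiding example is job scheduling. A decision maker distributes jobs over machines without knowing their sizes, and competes with the best *static allocation*, which uses the same distribution for every job. They proved that the average regret vanishes for the makespan and for $L_p$ norms of the final loads.

In that model a machine only accumulates work. A scheduling system also completes work between arrivals, and its users care about how long they wait. The order of events then matters. If one machine runs dry while another has a backlog, capacity is lost for good, so balanced totals no longer imply a good schedule. A regret bound that grows with the horizon $T$ also says little here. In a stable system the waits do not grow with $T$, and an error of $\sqrt T$ per job would swamp them.

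We ask whether a dispatcher can match static allocation in this setting, with no stochastic assumptions. The best static allocation depends on the objective, and different jobs prefer different allocations. We show that a single dispatcher competes with all of them simultaneously.

Let $W_t$ be the waiting time of job $t$ under our algorithm. Let $W_t^a$ be its waiting time when all jobs are assigned independently according to the distribution $a$. Below, $\Gamma$ is polynomial in $k$ and in the size ratio $1/\delta$. Our results are the following.

- **A guarantee for each job** (Theorem 4.4). For every instance, job $t$ and distribution $a$,
$$\mathbb E W_t\le \mathbb E W_t^a+\Gamma\log(2+\mathbb E W_t^a).$$
This holds in light traffic, at critical load, in overload, and under any alternation of these.
- **Many objectives at once** (Theorem 4.4 and Corollary 4.5). Up to a shift of logarithmic size, $W_t$ is dominated by $W_t^a$ for every nondecreasing convex cost. This covers all weighted $L_p$ norms of the waits. The same algorithm has regret $\Gamma$ for the makespan with release times, and $O(\Gamma\log T)$ for the maximum flow time.
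- **A matching lower bound** (Theorem 5.1). No dispatcher can replace the logarithm in the per-job bound by a function of smaller order, even with two machines and full feedback. Deterministic dispatchers, including the rule that joins the least loaded machine, have regret linear in $T$ per job.

The algorithm adds a learned allocation to a feedback term that keeps all workloads within a band. The band widens slowly as jobs arrive and shrinks whenever a machine idles. In the analysis we make the static queues positively correlated, which changes no waiting time distribution. We then couple them to the algorithm so that their average workload has the algorithm's increments plus extra noise. This noise pays for the width of the band.

**Related Work:** For the model of [6], the unnormalized makespan regret was improved to $O(\sqrt{T\log k})$ in [17, 15, 13]. For i.i.d. losses, Even-Dar, Mannor and Mansour [7] obtained logarithmic regret by estimating the best allocation and correcting imbalances. Our algorithm divides the work in the same way. These papers have no arrival times, and they allow sizes down to zero.

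Regret for a single adversarial queue with a choice of service modes is studied in [18, 12, 14], with bounds that grow with the horizon. Comparing two queues over a window of recent jobs is standard in that literature. Choudhury, Joshi, Wang and Shakkottai [3] use our benchmark for parallel queues. They have weaker feedback, and they assume Bernoulli arrivals, geometric service times and spare capacity. For identical machines and i.i.d. sizes, stochastic comparisons between the least loaded rule and other rules are classical [8]. Against the offline optimum, flow time on unrelated machines has no bounded competitive ratio [10]. Positive results such as [2] use faster machines, as does the guarantee of [9] for all convex costs on identical machines. We know of no earlier horizon-free comparison with static allocation for adversarial, machine-dependent sizes.

We borrow the $1/t$ step size and its analysis from [11]. Adding the outputs of two procedures is in the spirit of [4]. Our coupling is an explicit form of the fact that mutually exclusive risks have the least variable sum [5]. The lower bound uses a tradeoff between accumulated imbalance and the cost of correcting it, as does the calibration lower bound of [16]. Its logarithm reflects the behavior of random walks between square-root boundaries [1].

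## 2 Model and Preliminaries

There are $k\ge2$ machines, $K=\{1,\dots,k\}$, and $\Delta(K)$ is the set of distributions over them. We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, $\odot$ for the coordinatewise product and $\|\cdot\|$ for the Euclidean norm. Let $\operatorname{rng}(x)=\max_i x(i)-\min_i x(i)$.

Fix $\delta\in(0,1]$. An *instance* is a sequence $(\ell_t,g_t)_{t\ge1}$, fixed in advance. Here $\ell_t\in[\delta,1]^k$ lists the sizes of job $t$ on the machines, and $g_t\ge0$ is the gap between the arrivals of jobs $t$ and $t+1$. The dispatcher knows $k$ and $\delta$. It chooses a machine $I_t$, possibly at random, and afterwards observes $\ell_t(I_t)$ and $g_t$.

Each machine serves its jobs in order of arrival at unit speed. The vector $Q_t$ of workloads found by job $t$ therefore satisfies $Q_1=0$ and
$$Q_t'=Q_t+\ell_t(I_t)e_{I_t},\qquad Q_{t+1}=(Q_t'-g_t\mathbf 1)^+ .$$
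The *waiting time* of job $t$ is $W_t=Q_t(I_t)$, and its *flow time* is $W_t+\ell_t(I_t)$. Let $M_t=\max_iQ_t(i)$.

The static allocation $a\in\Delta(K)$ draws each $I_t$ independently from $a$. We denote its quantities by $Q^a_t$, $W^a_t$ and $M^a_t$.

**Lemma 2.1.** *For all $s\le t$,*
$$\mathbb EW_t^a=\mathbb E\langle a,Q_t^a\rangle\ \ge\ \sum_{j=s}^{t-1}\Big(\sum_i a(i)^2\ell_j(i)-g_j\Big).$$
*Equality holds if $s=1$ and all gaps are zero.*

*Proof.* The machine of job $t$ is independent of $Q_t^a$. The workload of machine $i$ is at least the work it received from jobs $s,\dots,t-1$ minus the elapsed time. Job $j$ brings it $a(i)\ell_j(i)$ in expectation. With zero gaps, no work is removed. □

Suppose all gaps are zero, and let $L=\sum_{j<t}\ell_j$. By Cauchy–Schwarz, $\min_a\mathbb EW_t^a=(\sum_i1/L(i))^{-1}$. This is exactly the optimal static makespan of [6], so our benchmark extends theirs.

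**Remark:** Jobs are indivisible, both for the algorithm and for the comparator. The expected *makespan* of a static allocation thus includes its sampling fluctuations. Our constant makespan regret is measured against this quantity, and not against the fractional makespan of [6].

## 3 An Algorithm for Queues

### 3.1 The BAND algorithm

The algorithm has three components. A vector $\pi_t$ learns a good allocation. A correction $c_t$ moves probability toward short queues. It is the negative gradient of a barrier that keeps all workloads within distance $R_t$ of each other. Finally, the width $R_t$ grows like the square root of the number of jobs while all machines are busy, and idle time is subtracted from it.

Set
$$\mu=\frac{\delta}{8k^2},\qquad \kappa=\frac{128k^3}{\delta\mu^2},\qquad R_*=\frac{\kappa}{\varepsilon^2},\qquad \mathcal A=\{a\in\Delta(K):\min_i a(i)\ge\mu\}.$$
The parameter $\varepsilon\in(0,1]$ depends only on $k$ and $\delta$, and is fixed in Section 4.2. The letter $C$ denotes positive quantities bounded by a polynomial in $k$ and $1/\delta$, and may change from line to line. **Until $\varepsilon$ is fixed, $C$ does not depend on $\varepsilon$.**

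For $|x|<R$ and $\operatorname{rng}(Q)<R$, define
$$\psi_R(x)=-\kappa\log\Big(1-\frac{x^2}{R^2}\Big),\qquad h_R(x)=\psi_R'(x)=\frac{\kappa}{R-x}-\frac{\kappa}{R+x},\qquad \varphi_R(Q)=\sum_{i<j}\psi_R\big(Q(i)-Q(j)\big).$$
The function $h_R$ is odd and strictly increasing. Let $\Pi$ denote Euclidean projection. Jobs are grouped into *epochs*, and $\sigma_t$ is the first job of the epoch containing $t$.

> **The BAND Algorithm:** Start with $\pi_1$ uniform, $R_1=R_*$ and $\sigma_1=1$. For job $t$:
>
> 1. Let $c_t(i)=-\sum_j h_{R_t}(Q_t(i)-Q_t(j))$ and $\alpha_t=\Pi_{\Delta(K)}(\pi_t+c_t)$. Draw $I_t$ from $\alpha_t$.
> 2. Let $v_t=\ell_t(I_t)e_{I_t}$ and $N_t=t-\sigma_t+1$. Set
> $$\pi_{t+1}=\Pi_{\mathcal A}\Big(\pi_t-\frac{v_t-\delta(\alpha_t-\pi_t)}{\delta N_t}\Big).$$
> 3. Let $\iota_t=(g_t-\min_iQ_t'(i))^+$ be the idle time. Set $R_{t+1}=\max\{R_*,\ R_t+\varepsilon^2/R_t-\iota_t\}$.
> 4. If $\iota_{\sigma_t}+\dots+\iota_t\ge R_{\sigma_t}/2$, set $\sigma_{t+1}=t+1$. Otherwise set $\sigma_{t+1}=\sigma_t$.

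Figure 1: Algorithm BAND. It uses $O(k^2)$ arithmetic operations per job.

The coordinates of $c_t$ sum to zero. Hence the projection in step 1 has the form
$$\alpha_t(i)=(\pi_t(i)+c_t(i)-\theta_t)^+\quad\text{with }\theta_t\ge0. \tag{1}$$
We first check that the algorithm is well defined.

**Lemma 3.1.** *Both $\operatorname{rng}(Q_t)$ and $\operatorname{rng}(Q'_t)$ are at most $R_t-\kappa/4$.*

*Proof.* The bound holds for $Q_1$. Assume it for $Q_t$, and let $j$ be a least loaded machine. Suppose that $Q_t(i)-Q_t(j)\ge R_t-\kappa/2$. Then
$$c_t(j)-c_t(i)\ge2h_{R_t}(Q_t(i)-Q_t(j))\ge2(2-\kappa/R_t)\ge2 .$$
Since $\alpha_t(j)\le1$, (1) gives $c_t(j)-\theta_t\le1$. Thus $\pi_t(i)+c_t(i)-\theta_t\le0$, and $\alpha_t(i)=0$.

The chosen machine is therefore less than $R_t-\kappa/2$ above the minimum. As $\kappa\ge4$, the bound for $Q_t'$ follows. Finally, $\operatorname{rng}(Q_{t+1})=(\operatorname{rng}(Q_t')-\iota_t)^+\le R_{t+1}-\kappa/4$. □

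In particular, $|h_{R_t}|\le4$ at all workload differences, and $0\le\varphi_{R_t}(Q_t)\le2k^2R_t$.

**Lemma 3.2.** *Let $d_t=\alpha_t-\pi_t$. Then*

1. $\alpha_t(I_t)\le\pi_t(I_t)+c_t(I_t)$;
2. $\langle d_t,Q_t\rangle\le0$;
3. $\|d_t\|\ge\frac{\mu}{4k}h_{R_t}(\operatorname{rng}(Q_t))$.

*Proof.* We omit the index $t$. Part 1 follows from (1), since $\alpha(I)>0$.

By (1), $d(i)>0$ exactly when $c(i)>\theta$. Machines with smaller workload have larger $c(i)$. So there is a level $q$ with $d(i)(Q(i)-q)\le0$ for all $i$. Summing over $i$ and using $\sum_id(i)=0$ gives part 2.

Let $\tau=\mu/(4k)$. Since $|c(i)|\le4k$, the point $\pi+\tau c$ lies in $\Delta(K)$. The optimality condition of the projection gives $\langle c-d,\tau c-d\rangle\le0$. By Cauchy–Schwarz, $(\|d\|-\tau\|c\|)(\|d\|-\|c\|)\le0$, so $\|d\|\ge\tau\|c\|$. A least loaded machine $j$ has $c(j)\ge h_R(\operatorname{rng}(Q))$, which gives part 3. □

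### 3.2 Bounds that hold on every run

Fix $a\in\mathcal A$ and define
$$\Phi_t=\langle a,Q_t\rangle+\varphi_{R_t}(Q_t)+\frac\delta2(N_t-1)\|\pi_t-a\|^2,$$
$$y_t=\big(2a(I_t)-\alpha_t(I_t)\big)\ell_t(I_t)+\frac\delta2\|\alpha_t-a\|^2,\qquad Y(s,u)=\sum_{j=s}^{u-1}(y_j-g_j).$$
The identity $\alpha(2a-\alpha)=a^2-(\alpha-a)^2$, together with $\ell_t(i)\ge\delta$, gives
$$\mathbb E[y_t\mid I_1,\dots,I_{t-1}]\le\sum_ia(i)^2\ell_t(i)-\frac\delta2\|\alpha_t-a\|^2. \tag{2}$$
So the drift of $Y$ is at most the static drift in Lemma 2.1. The next lemma, proved in Appendix A, shows that the potential follows $Y$.

**Lemma 3.3.** $\Phi_{t+1}-\Phi_t\le y_t-g_t+C(\iota_t+1/N_t+1/R_t^2)$.

If $s$ starts an epoch, then $s=1$ or $\iota_{s-1}>0$, so job $s$ finds some machine empty. Since also $N_s=1$, we get $\Phi_s\le(1+2k^2)R_s$. Summing Lemma 3.3, for all $u\ge s$,
$$\Phi_u\le Y(s,u)+C\Big(R_s+\sum_{j=s}^{u-1}\big(\iota_j+1/N_j+1/R_j^2\big)\Big). \tag{3}$$

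We apply (3) to two windows. The first is chosen in retrospect, so that all error terms are small compared with the square root of its length. Write $r_j=\varepsilon^2/R_j$ and note that
$$R_j+r_j-\iota_j\le R_{j+1}\le R_j+r_j. \tag{4}$$

**Lemma 3.4.** *For every $u$ there is an epoch start $s(u)\le\sigma_u$, determined by $I_1,\dots,I_{u-1}$, with the following property. If $D_u=R_*+\varepsilon\sqrt{u-s(u)}$, then*
$$R_u\le4D_u\qquad\text{and}\qquad M_u\le Y(s(u),u)+CD_u .$$

*Proof.* Let $p\le u$ be the largest index with $R_p\le R_*+\varepsilon\sqrt{u-p}$. It exists because $R_1=R_*$. Set $s=s(u)=\sigma_p$ and $D=D_u$, so that $R_p\le D$.

The idle time on $[s,p)$ is less than $R_s/2$. By (4), $R_p\ge R_s/2+\sum_{j\in[s,p)}r_j$. Hence $R_s\le2D$, and on $[s,p)$ both $\sum r_j$ and $\sum\iota_j$ are at most $D$.

For $p<j\le u$ we have $R_j>R_*+\varepsilon\sqrt{u-j}$. This gives $\sum_{j\in[p,u)}r_j\le1+2\varepsilon\sqrt{u-p}\le3D$. It also shows that the floor $R_*$ in step 3 is inactive for these indices, so
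$$R_u+\sum_{j\in[p,u)}\iota_j=R_p+\sum_{j\in[p,u)}r_j\le4D .$$
Thus $R_u\le 4D$. On the whole window $[s,u)$ we have $\sum r_j\le4D$, $\sum\iota_j\le5D$ and $R_j\le6D$. Since $R_j\ge\varepsilon^{-2}$, we also have $\sum1/R_j^2\le\sum r_j\le4D$.

It remains to bound $\sum 1/N_j$. Cut $[s,u)$ at the epoch starts. Consider a piece with $n$ jobs that starts at $b$, and let $G$ be the sum of its $r_j$. Then $G\ge n\varepsilon^2/(R_b+G)$, so $n\le(R_b+G)^3$. The piece contributes at most $1+\log n\le3(R_b+G)$. For each piece but the last, $R_b$ is at most twice the idle time of the piece. For the last, $R_b\le6D$. Hence $\sum1/N_j\le60D$.

The lemma now follows from (3) and $M_u\le\Phi_u+R_u$. □

The second window is the current epoch. Let $w_t=\langle\alpha_t,Q_t\rangle$ be the expected wait of job $t$ given the earlier choices.

**Lemma 3.5.** $w_t\le Y(\sigma_t,t)+CR_{\sigma_t}+C\varepsilon^{-2}\log(2N_t)$.

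*Proof.* Write $\sigma=\sigma_t$. For $\sigma\le j\le t$ let $G_j=\sum_{i\in[\sigma,j)}r_i$. By (4), $R_\sigma/2+G_j\le R_j\le R_\sigma+G_j$. So $R_i\le2R_j$ for $\sigma\le i\le j$, and
$$R_j\ge G_j\ge(N_j-1)\varepsilon^2/(2R_j).$$
Together with $R_j\ge1$, this gives $R_j^2\ge\varepsilon^2N_j/4$. The idle time on $[\sigma,t)$ is less than $R_\sigma/2$, so (3) yields
$$\Phi_t\le Y(\sigma,t)+CR_\sigma+C\varepsilon^{-2}\log(2N_t).$$

Also $R_{j+1}^2\le R_j^2+3$, so $R_t\le R_\sigma+\sqrt{3(N_t-1)}$. By Lemma 3.2(2), Lemma 3.1 and the AM–GM inequality,
$$\begin{aligned}w_t\le\langle\pi_t,Q_t\rangle&\le\langle a,Q_t\rangle+\tfrac12\|\pi_t-a\|_1R_t\\&\le\langle a,Q_t\rangle+R_\sigma+\sqrt{k(N_t-1)}\,\|\pi_t-a\|\ \le\ \Phi_t+R_\sigma+\frac{k}{2\delta}.\qquad\square\end{aligned}$$

## 4 Comparison with Static Allocations

The bounds of Section 3 lose $C\varepsilon\sqrt n$ on a window of $n$ jobs. We now show that a static allocation loses at least $\gamma\sqrt n$ on the same window, with $\gamma$ independent of $\varepsilon$. The window depends on the algorithm's random choices, so this has to hold conditionally on those choices.

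Throughout the section we fix a job $t$ and let $\mathcal F$ be the $\sigma$-field generated by $I_1,\dots,I_{t-1}$.

### 4.1 A shadow system

Fix $a\in\mathcal A$ and put $m=\mu/2$. Define a distribution $\nu$ on $\{0,1\}^k$ by
$$\nu(e_i)=a(i)-m,\qquad\nu(\mathbf 1)=m,\qquad\nu(0)=(k-1)m .$$
Let $B_1,\dots,B_{t-1}$ be i.i.d. with law $\nu$. The *shadow system* is
$$\widetilde Q_1=0,\qquad\widetilde Q_{j+1}=(\widetilde Q_j+B_j\odot\ell_j-g_j\mathbf 1)^+ .$$
It behaves like the static allocation, except that it sometimes sends a job to all machines or to none. Let $Z=\langle a,\widetilde Q_t\rangle$ and $\widetilde M_u=\max_i\widetilde Q_u(i)$.

**Lemma 4.1.** *For every convex $f$ we have $\mathbb Ef(Z)\le\mathbb Ef(W_t^a)$. For every nonempty $\mathcal T\subseteq\{1,\dots,t\}$ we have $\mathbb E\max_{u\in\mathcal T}\widetilde M_u\le\mathbb E\max_{u\in\mathcal T}M^a_u$.*

*Proof.* Under $\nu$, coordinate $i$ equals $1$ with probability $a(i)$. So $\widetilde Q_t(i)$ has the law of $Q_t^a(i)$, and
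$$\mathbb Ef(W_t^a)=\mathbb E\sum_ia(i)f(\widetilde Q_t(i))\ge\mathbb Ef(Z).$$

For the second claim, change the law of the $B_j$, one at a time, from $\nu$ to the law that gives $e_i$ probability $a(i)$. With the other vectors fixed, the maximum has the form $F(B_j)=\max_iF_i(B_j(i))$, where $F_i(0)\le F_i(1)$. Thus $F(\mathbf 1)=\max_iF(e_i)$ and $F(0)\le\min_iF(e_i)$. The change increases the expectation by
$$m\Big(\sum_iF(e_i)-F(\mathbf 1)-(k-1)F(0)\Big)\ge0.\qquad\square$$

**The coupling.** Let $\eta=\mu^2\delta/4$, and call step $j$ *close* if $\|\alpha_j-a\|\le\eta$. Put $q_j(i)=a(i)\ell_j(i)/\langle a,\ell_j\rangle$, and note that $1-q_j(i)\ge\mu\delta$.

Given $\mathcal F$, draw the $B_j$ independently as follows. If step $j$ is not close, draw $B_j$ from $\nu$. If it is close and $I_j=i$, let
$$B_j=\begin{cases}e_i&\text{with probability }(a(i)-m)/\alpha_j(i),\\ \mathbf 1&\text{with probability }m\,q_j(i)/\alpha_j(i),\\ 0&\text{with probability }\big(\alpha_j(i)-a(i)+m(1-q_j(i))\big)/\alpha_j(i).\end{cases}$$
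These three numbers are nonnegative and sum to one. In both kinds of step,
$$\Pr(B_j=0\mid\mathcal F)\ge\eta\qquad\text{and}\qquad\Pr(B_j=e_{I_j}\mid\mathcal F)\ge\eta. \tag{5}$$
The rule for $B_j$ uses only $I_1,\dots,I_j$. Given all earlier $I$'s and $B$'s, the machine $I_j$ has law $\alpha_j$, and averaging over it shows that $B_j$ has law $\nu$. So the $B_j$ are indeed i.i.d. with law $\nu$.

Define
$$X_j=\langle a,B_j\odot\ell_j\rangle,\qquad S(s,u)=\sum_{j=s}^{u-1}(X_j-g_j),\qquad\bar S(s,u)=\mathbb E[S(s,u)\mid\mathcal F].$$
The recursion of the shadow system gives
$$Z\ge S(s,t)\quad\text{for all }s\le t. \tag{6}$$
The next two lemmas say that $\bar S$ is essentially at least $Y$, and that $S$ has substantial noise around $\bar S$.

**Lemma 4.2.** *There is $\lambda\ge1/C$ such that, for every $u\le t$, the nonnegative $\mathcal F$-measurable variable*
$$\Xi_u=\max_{s\le u}\Big\{Y(s,u)-\bar S(s,u)-\frac2\lambda\log(u-s+1)\Big\}$$
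*satisfies $\mathbb Ee^{\lambda\Xi_u}\le2$.*

*Proof.* Let $\zeta_j=y_j-\mathbb E[X_j\mid\mathcal F]$, which is a function of $I_1,\dots,I_j$. Let $b_j=\|\alpha_j-a\|^2\le2$. Given $I_1,\dots,I_{j-1}$, the mean of $X_j$ is $\sum_ia(i)^2\ell_j(i)$. So by (2), the conditional mean of $\zeta_j$ is at most $-\delta b_j/2$.

In a close step with $I_j=i$, the coupling gives $\mathbb E[X_j\mid\mathcal F]=a(i)^2\ell_j(i)/\alpha_j(i)$. Therefore
$$\zeta_j=\frac\delta2b_j-\frac{(\alpha_j(i)-a(i))^2}{\alpha_j(i)}\,\ell_j(i).$$
Since $\alpha_j(i)\ge\mu/2$, we get $|\zeta_j|\le2b_j/\mu$. In any other step, $|\zeta_j|\le3\le3b_j/\eta^2$. So $|\zeta_j|\le C_0b_j$ always, with $C_0=3/\eta^2$.

Take $\lambda=\delta/(4C_0^2)$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E[e^{\lambda\zeta_j}\mid I_1,\dots,I_{j-1}]\le1-\lambda\delta b_j/2+2\lambda^2C_0^2b_j=1 .$$
Hence $\mathbb Ee^{\lambda(Y(s,u)-\bar S(s,u))}\le1$ for each fixed $s$. Bounding the maximum by a sum gives $\mathbb Ee^{\lambda\Xi_u}\le\sum_{n\ge1}n^{-2}\le2$. □

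**Lemma 4.3.** *There is $\gamma\in[1/C,1]$ such that, for all $\mathcal F$-measurable indices $s\le u\le t$ and every $\mathcal F$-measurable real $z$,*
$$\mathbb E[(S(s,u)+z)^+\mid\mathcal F]\ge\tfrac12(\bar S(s,u)+z)+\gamma\sqrt{u-s}, \tag{7}$$
$$\mathbb E[\widetilde M_u\mid\mathcal F]\ge\bar S(s,u)+\gamma\sqrt{u-s}. \tag{8}$$

*Proof.* Condition on $\mathcal F$ and let $n=u-s$. The case $n=0$ is trivial.

Suppose $U$ is a constant plus a sum of $n$ independent variables with values in $[-1,1]$, and let $V\le n$ be its variance. Its fourth central moment is at most $3V^2+4V$. By Hölder's inequality,
$$\mathbb E|U|\ge\tfrac12\mathbb E|U-\mathbb EU|\ge\frac{V}{2\sqrt{3V+4}}\ge\frac{V}{6\sqrt n}. \tag{9}$$

By (5), each $X_j$ has variance at least $\eta\mu^2\delta^2/2$. Apply (9) to $U=S(s,u)+z$ and use $U^+=(U+|U|)/2$. This gives (7).

For (8), let $S_i=\sum_{j=s}^{u-1}(B_j(i)\ell_j(i)-g_j)$. Then $\widetilde Q_u(i)\ge S_i$ and $\sum_ia(i)S_i=S(s,u)$. Take a machine $i$ that the algorithm chose at least $n/k$ times in $[s,u)$, and any $i'\ne i$. By (5), $S_i-S_{i'}$ has variance at least $n\eta\delta^2/(2k)$. Since $a\in\mathcal A$,
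$$\widetilde M_u\ge\max_lS_l\ge S(s,u)+\mu|S_i-S_{i'}| .$$
Now apply (9) to $U=S_i-S_{i'}$. □

### 4.2 The regret bounds

Let $C_1\ge1$ be an upper bound on the constants in Lemmas 3.4 and 3.5. Neither $C_1$ nor $\gamma$ depends on $\varepsilon$, on $a$ or on the instance. We now fix
$$\varepsilon=\frac{\gamma}{20C_1}.$$
From here on, $1/\varepsilon$ and $R_*$ are absorbed into $C$.

**Theorem 4.4.** *There is $\Gamma$, polynomial in $k$ and $1/\delta$, such that BAND satisfies the following for every instance, every job $t$ and every $a\in\Delta(K)$.*

1. $\mathbb EW_t\le\mathbb EW_t^a+\Gamma\log(2+\mathbb EW_t^a)$.
2. *There is a random variable $\xi\ge0$ with $\mathbb Ee^{\xi/\Gamma}\le2+\mathbb EW_t^a$ such that $\mathbb Ef(W_t-\xi)\le\mathbb Ef(W_t^a)$ for all nondecreasing convex $f:\mathbb R\to\mathbb R$.*
3. $\mathbb EM_t\le\mathbb EM_t^a+\Gamma$, *and* $\mathbb E\max_{u\le t}M_u\le\mathbb E\max_{u\le t}M_u^a+\Gamma\log(2t)$.

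*Proof.* Part 1 follows from part 2, with $f(x)=x$, and Jensen's inequality. We prove parts 2 and 3 for $a\in\mathcal A$. Any other allocation underuses some machine, and this easier case is treated in Appendix B. We repeatedly use
$$\frac2\lambda\log(n+1)\le\frac\gamma4\sqrt n+C. \tag{10}$$

*The largest workload.* By Lemma 3.4, the definition of $\Xi_u$ and (10), every $u\le t$ satisfies
$$M_u\le\bar S(s(u),u)+\frac\gamma2\sqrt{u-s(u)}+\Xi_u+C. \tag{11}$$
By (8), $M_u\le\mathbb E[\widetilde M_u\mid\mathcal F]+\Xi_u+C$. Lemma 4.2 implies $\mathbb E\max_{u\in\mathcal T}\Xi_u\le\lambda^{-1}\log(2|\mathcal T|)$. Part 3 now follows from Lemma 4.1, with $\mathcal T=\{t\}$ and with $\mathcal T=\{1,\dots,t\}$.

*The length of the window.* From now on let $s=s(t)$ and $n=t-s$. We have $Z\ge S(s,t)^+$ and $M_t\ge0$. So (7) and (11) give
$$\mathbb E[Z\mid\mathcal F]\ge\frac{3\gamma}4\sqrt n-\frac12(\Xi_t+C).$$
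Taking expectations,
$$\mathbb E\sqrt n\le C(1+\mathbb EW_t^a). \tag{12}$$
This is the step that removes the horizon from the bound.

*The conditional mean of the wait.* Let $\sigma=\sigma_t$, $s'=s(\sigma)$ and $n'=\sigma-s'$. Applying (6) at both $\sigma$ and $s'$ gives $Z\ge S(\sigma,t)+S(s',\sigma)^+$. By (7) and the definition of $\Xi_t$,
$$\begin{aligned}\mathbb E[Z\mid\mathcal F]&\ge\tfrac12\bar S(\sigma,t)+\tfrac12\bar S(s',t)+\gamma\sqrt{n'}\\&\ge Y(\sigma,t)+\tfrac12Y(s',\sigma)+\gamma\sqrt{n'}-\Xi_t-\frac2\lambda\log(n'+N_t).\end{aligned}$$
Lemma 3.4 at $u=\sigma$ gives $Y(s',\sigma)\ge-C_1D_\sigma$ and $R_\sigma\le4D_\sigma$. Lemma 3.5 then gives $Y(\sigma,t)\ge w_t-4C_1D_\sigma-C\log(2N_t)$. By the choice of $\varepsilon$, we have $5C_1D_\sigma\le\frac\gamma4\sqrt{n'}+C$. Finally, $n'+N_t\le(n'+1)N_t$ and $N_t\le n+1$. Using (10), the term $\gamma\sqrt{n'}$ absorbs every loss that depends on $n'$, and we obtain
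$$w_t\le\mathbb E[Z\mid\mathcal F]+\Xi_t+C\log(2n+2). \tag{13}$$

*Convex costs.* Set $\xi=\Xi_t+C_2\log(2n+2)$, where $C_2$ is a sufficiently large constant of the same kind as $C$. This variable is $\mathcal F$-measurable. We claim that, for every real $z$,
$$\mathbb E[(W_t-\xi-z)^+\mid\mathcal F]\le\mathbb E[(Z-z)^+\mid\mathcal F]. \tag{14}$$
If $z\ge M_t-\xi$, the left side is zero. If $z\le\min_iQ_t(i)-\xi$, the left side equals $w_t-\xi-z$, and (13) applies. In the remaining case, the left side is at most $R_t\le4R_*+4\varepsilon\sqrt n$. By (6), (7) and (11), the right side is then at least
$$\mathbb E[(S(s,t)-M_t+\xi)^+\mid\mathcal F]\ge\tfrac12(\xi-\Xi_t-C)+\frac{3\gamma}4\sqrt n .$$
This is at least $4R_*+4\varepsilon\sqrt n$ when $C_2$ is large, which proves (14).

All our variables take finitely many values. On a finite set, a nondecreasing convex function is a constant plus a nonnegative combination of functions $(x-z)^+$. Thus (14) and Lemma 4.1 give
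$$\mathbb Ef(W_t-\xi)\le\mathbb Ef(Z)\le\mathbb Ef(W_t^a).$$

It remains to bound $\xi$. Let $\Gamma_0=\max\{2/\lambda,4C_2\}$. By Cauchy–Schwarz, Lemma 4.2 and (12),
$$\mathbb Ee^{\xi/\Gamma_0}\le\big(\mathbb Ee^{\lambda\Xi_t}\big)^{1/2}\big(\mathbb E\sqrt{2n+2}\big)^{1/2}\le(2+\mathbb EW_t^a)^{C}$$
for some $C\ge1$. Jensen's inequality gives the stated bound for all $\Gamma\ge C\Gamma_0$. □

**Corollary 4.5.** *Consider an instance with $T$ jobs. For each objective below, let $\mathrm{OPT}$ be its least value over static allocations. BAND simultaneously achieves:*

1. *$(\sum_t\omega_t\,\mathbb EW_t^p)^{1/p}\le\mathrm{OPT}+\Gamma(p+\log(2+\mathrm{OPT}))$, for every $p\ge1$ and all weights $\omega_t\ge0$ summing to one;*
2. *expected makespan at most $\mathrm{OPT}+\Gamma$;*
3. *expected maximum flow time at most $\mathrm{OPT}+1+\Gamma\log(2T)$.*

*Proof.* For part 1, take an optimal $a$, draw $t$ from $\omega$, and let $\|\cdot\|_p$ be the norm on the resulting probability space. Theorem 4.4(2) with $f(x)=(x^+)^p$ gives $\|W_t\|_p\le\mathrm{OPT}+\|\xi\|_p$ and $\mathbb Ee^{\xi/\Gamma}\le2+\mathrm{OPT}$. Now apply $(x^+)^p\le p^pe^x$ to $x=\xi/\Gamma-\log(2+\mathrm{OPT})$.

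The makespan is the arrival time of job $T$ plus $M_{T+1}$, evaluated with $g_T=0$. The maximum flow time lies between $\max_{u\le T}M_u$ and $1+\max_{u\le T}M_u$. So parts 2 and 3 follow from Theorem 4.4(3). □

**Remark:** By concavity of the logarithm, Theorem 4.4(1) also holds for random instances that are independent of the dispatcher's coins, with any dependence among sizes and gaps. Sizes in $[0,1]$ can be handled at the price of a dependence on $T$. Run BAND on the sizes $\max\{\ell_t(i),\delta\}$. This only increases the algorithm's waits, and it raises each static wait by at most $\delta T$. Taking $\delta$ to be a small negative power of $T$ gives every job regret $o(T)$ for fixed $k$.

## 5 Lower Bounds

In this section $k=2$ and $\delta=1/2$. The dispatcher may know the number of jobs, and it may observe the whole vector $\ell_t$ after placing job $t$.

### 5.1 The logarithm is necessary

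**Theorem 5.1.** *There is $c>0$ such that the following holds for all large $T$ and every dispatcher. Some instance with $T+T^2$ jobs has a job $t$ and an allocation $a$ with $\mathbb EW_t-\mathbb EW_t^a\ge c\log T$.*

In such an instance $W_t^a\le2T^2$. Hence the logarithm in Theorem 4.4(1) cannot be replaced by any function of smaller order.

Let $\rho\ge1$ be an upper bound on $\mathbb EW_t-\mathbb EW_t^a$ over all jobs, allocations and instances of this length. By padding, it also applies to shorter instances. We first turn this bound on waits into a bound on workloads.

**Lemma 5.2.** *If $n\le T$ and $a(1),a(2)\in[1/3,2/3]$, then $\mathbb E\langle a,Q_{n+1}\rangle\le\mathbb E\langle a,Q^a_{n+1}\rangle+3\rho$ on every instance.*

*Proof.* Replace the jobs after job $n$ by $P=T^2$ simultaneous jobs with sizes $\ell(i)=1/(3a(i))\in[1/2,1]$. Each of them raises $\langle a,Q\rangle$ by exactly $1/3$, wherever it is placed. Under the static allocation, their total expected wait is therefore at most $P\,\mathbb E\langle a,Q_{n+1}^a\rangle+P^2/6$.

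Let $q=Q_{n+1}$, and let $q'$ be the dispatcher's workloads after these jobs. A job of size $\ell$ that waits $w$ raises the squared workload of its machine by $2w\ell+\ell^2$. So the total wait of these jobs is at least
$$\frac32\sum_ia(i)\big(q'(i)^2-q(i)^2\big)-\frac P2\ \ge\ \frac32\Big(\big(\langle a,q\rangle+P/3\big)^2-T^2\Big)-\frac P2\ \ge\ P\langle a,q\rangle+\frac{P^2}6-2P .$$
Its expectation exceeds the static total by at most $P\rho$, and $\rho+2\le3\rho$. □

*Proof of Theorem 5.1.* For signs $\chi_t\in\{-1,1\}$, let $\ell_t=\frac14(3+\chi_t,\,3-\chi_t)$, with zero gaps. Let $b_t=2\Pr(I_t=1)-1$, which is a function of $\chi_1,\dots,\chi_{t-1}$. Put
$$H_n=\sum_{t\le n}b_t\chi_t,\qquad\Lambda_n=\sum_{t\le n}(\chi_t+3b_t).$$
The expected loads of the two machines after $n$ jobs are $(3n+H_n\pm\Lambda_n)/8$. Lemma 5.2 with the uniform allocation gives, for all signs and all $n\le T$,
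$$H_n\le24\rho. \tag{15}$$

Next let $L=\sum_{t\le n}\ell_t$ and $a(i)\propto1/L(i)$, so that $a(i)\in[1/3,2/3]$. Change the gap $g_n$ to $a(1)L(1)=a(2)L(2)\le3n/8$. This does not affect the first $n$ decisions. Before the gap, each static load has mean $g_n$ and variance at most $n/4$. Thus $\mathbb E\langle a,Q^a_{n+1}\rangle\le\sqrt n/2$. For the dispatcher, the machine with the larger expected load gives $\mathbb E\langle a,Q_{n+1}\rangle\ge(H_n+|\Lambda_n|)/24$. By Lemma 5.2,
$$H_n+|\Lambda_n|\le12\sqrt n+72\rho. \tag{16}$$

We now find a sign sequence on which (15) and (16) force $\rho$ to be large. Let $u_n=n+\lceil\sqrt T\rceil$ and
$$F(\Lambda,u)=\vartheta\cosh(28\Lambda/\sqrt u),\qquad\vartheta=\big(28^2\cosh(28\cdot13)\big)^{-1}.$$
Let $\tau$ be the first $n$ with $|\Lambda_n|>13\sqrt{u_n}$ or $n=T$. For $n<\tau$, draw $\chi_{n+1}$ with conditional mean $-3F_\Lambda$, where partial derivatives are evaluated at $(\Lambda_n,u_n)$. Since $F_\Lambda=O(u_n^{-1/2})$, this is possible for large $T$, and the conditional variance of $\chi_{n+1}$ is at least $1/2$.

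Whatever the value of $b_{n+1}$, the conditional mean of $b_{n+1}\chi_{n+1}+F_\Lambda\cdot(\chi_{n+1}+3b_{n+1})$ is $-3F_\Lambda^2$. The increments of $\Lambda$ are bounded by $4$, and $F_{\Lambda\Lambda}>0$. By Taylor's theorem, the conditional mean increment of $H_n+F(\Lambda_n,u_n)$ is at least
$$\tfrac14F_{\Lambda\Lambda}+F_u-3F_\Lambda^2-O(u_n^{-3/2})\ \ge\ \frac{F}{u_n}\,(196-182-3)-O(u_n^{-3/2})\ \ge\ \frac{\vartheta}{u_n}$$
for large $T$. Moreover, $|\Lambda_\tau|\le14\sqrt{u_\tau}$, so $F(\Lambda_\tau,u_\tau)=O(1)$. By optional stopping, some fixed sign sequence satisfies
$$H_\tau\ge\vartheta\sum_{n<\tau}\frac1{u_n}-O(1).$$
If $\tau=T$ on this sequence, (15) gives $24\rho\ge\frac\vartheta2\log T-O(1)$. Otherwise $|\Lambda_\tau|>12\sqrt\tau+T^{1/4}$, and (16) gives $72\rho\ge T^{1/4}-O(1)$. In both cases $\rho=\Omega(\log T)$. □

### 5.2 Randomization is necessary

**Proposition 5.3.** *For every deterministic dispatcher there is an instance with $T$ jobs on which its average wait exceeds the expected average wait of the uniform allocation by $T/16-O(1)$.*

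*Proof.* Use zero gaps. Give each job size $1$ on the machine the dispatcher will choose, and size $1/2$ on the other. The dispatcher's total wait is at least $T^2/4-T/2$. By Lemma 2.1, job $t$ waits $3(t-1)/8$ in expectation under the uniform allocation, for a total of at most $3T^2/16$. □

## 6 Open Problems

For fixed $k$ and $\delta$, we have shown that the optimal regret of a job is logarithmic in its optimal static waiting time. Our polynomial $\Gamma$ is large, and we have not tried to reduce it. What is the right dependence on $k$? Does a horizon-free bound hold with no lower bound on the sizes?

A second question concerns feedback. BAND needs the size of a job on its machine as soon as the job is placed. If sizes are revealed only on completion, a large batch must be placed with no feedback at all. One would then have to restrict the arrivals, or let the dispatcher hold jobs back.

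Finally, our coupling relies on the instance being fixed in advance, and our machines operate in parallel. It would be interesting to know which per-job guarantees survive against an adaptive adversary, or in a network where each job visits several queues.

## A Proof of Lemma 3.3

We omit the index $t$, and write $d=\alpha-\pi$ and $x_0=\operatorname{rng}(Q)$.

*The learning term.* Projection onto $\mathcal A$ does not increase the distance to $a\in\mathcal A$. Also $N_{t+1}-1\le N$ and $\|v-\delta d\|^2\le6$. Expanding the square in step 2 shows that the last term of $\Phi$ increases by at most
$$\frac\delta2\|\pi-a\|^2-\langle\pi-a,v\rangle+\delta\langle\pi-a,d\rangle+\frac3{\delta N}. \tag{17}$$

*The arrival.* We have $\nabla\varphi_R(Q)=-c$. On the segment from $Q$ to $Q'$, every difference $x$ of two coordinates has $|x|\le x_0+1$. Since $R-x_0\ge\kappa/4\ge2$, it follows that $R-|x|\ge(R-x_0)/2$. Using $\kappa/(R-x_0)\le h_R(x_0)+\kappa/R$, we get
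$$h_R'(x)\le\frac{4\kappa}{(R-x_0)^2}+\frac\kappa{R^2}\le\frac{8h_R(x_0)^2}\kappa+\frac{9\kappa}{R^2}.$$
Fewer than $k$ differences change, each by at most $1$. Taylor's theorem, Lemma 3.2(3) and the choice of $\kappa$ give
$$\varphi_R(Q')-\varphi_R(Q)\le-\langle c,v\rangle+\frac{64k^3}{\kappa\mu^2}\|d\|^2+\frac{5k\kappa}{R^2}=-\langle c,v\rangle+\frac\delta2\|d\|^2+\frac{5k\kappa}{R^2}. \tag{18}$$
The first term of $\Phi$ increases by $\langle a,v\rangle$. Adding this to (17) and (18) yields
$$\langle2a-\pi-c,\,v\rangle+\frac\delta2\|\alpha-a\|^2+\frac3{\delta N}+\frac{5k\kappa}{R^2}.$$
By Lemma 3.2(1), the first two terms sum to at most $y_t$.

*The gap.* For every $i$ we have $Q_{t+1}(i)\le Q'(i)-g_t+\iota_t$. So the first term of $\Phi$ changes by at most $-g_t+\iota_t$.

Draining does not enlarge any workload difference, so $\varphi_R(Q_{t+1})\le\varphi_R(Q')$. Increasing the width only decreases the barrier. If the width decreases, it does so by at most $\iota_t$. In that case, for $R'\in[R_{t+1},R]$ and any difference $x$ of coordinates of $Q_{t+1}$, Lemma 3.1 gives
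$$\Big|\frac{\partial\psi_{R'}(x)}{\partial R'}\Big|=\frac{|x|}{R'}\,|h_{R'}(x)|\le4 .$$
The barrier therefore grows by at most $2k^2\iota_t$. Summing all contributions proves the lemma. □

## B Proof of Theorem 4.4 for $a\notin\mathcal A$

Raise every coordinate of $a$ that is below $2\mu$ to $2\mu$. The added mass $x$ lies in $[\mu,2k\mu]$, and $2k\mu\le1/(4k)$. Subtract it from a largest coordinate, which is at least $1/k$. This gives some $a'\in\mathcal A$.

For any $\ell\in[\delta,1]^k$, the raised coordinates add at most $4\mu x$ to $\sum_ia(i)^2\ell(i)$, and the lowered coordinate removes at least $\delta x/k$. Hence
$$\sum_ia'(i)^2\ell_j(i)\le m_j-\beta,\qquad\text{where }m_j=\sum_ia(i)^2\ell_j(i)\text{ and }\beta=\frac{\delta\mu}{2k}.$$

Define $y_j$ and $Y$ using $a'$, and put $\zeta'_j=y_j-m_j+\beta/2$. Then $|\zeta_j'|\le4$, and by (2) its conditional mean is at most $-\beta/2$. With $\lambda'=\beta/32$, the conditional mean of $e^{\lambda'\zeta'_j}$ is therefore at most $1$. As in Lemma 4.2, the nonnegative variable
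$$\Xi'_u=\max_{s\le u}\Big\{\sum_{j=s}^{u-1}\zeta'_j-\frac2{\lambda'}\log(u-s+1)\Big\}$$
satisfies $\mathbb Ee^{\lambda'\Xi_u'}\le2$. Apply Lemma 3.4 to $a'$, with $n=u-s(u)$, and then Lemma 2.1 to $a$. On every run,
$$M_u\le\sum_{j=s(u)}^{u-1}(m_j-g_j)-\frac{\beta n}2+\frac2{\lambda'}\log(n+1)+C(1+\sqrt n)+\Xi'_u\ \le\ \mathbb EW_u^a+\Xi_u'+C .$$
Part 3 follows, because $\mathbb EW_u^a\le\mathbb EM_u^a$ and $\mathbb E\max_{u\in\mathcal T}\Xi'_u\le\log(2|\mathcal T|)/\lambda'$.

For part 2, take $\xi=\Xi_t'+C$. Then $W_t-\xi\le\mathbb EW_t^a$, so $f(W_t-\xi)\le f(\mathbb EW_t^a)\le\mathbb Ef(W_t^a)$. Finally, $\mathbb Ee^{\xi/\Gamma}\le2$ once $\Gamma$ is a sufficiently large polynomial in $k$ and $1/\delta$. □
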